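# An Exponential Turnpike Theorem for Utilities with Bounded Absolute Risk Aversion under Gaussian Return Predictability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the multi-period portfolio choice problem for an arbitrary utility function on the real line whose absolute risk aversion lies between two positive constants. Trading is frictionless and unconstrained. The excess returns and the non-traded predictors follow a stable Gaussian VAR(1) process with a constant positive definite innovation covariance matrix and a risk premium which is not identically zero. We prove that, with $T$ periods to go, the optimal position is approximately the long-run portfolio of an exponential investor, hedging demand included, times a scalar obtained from a one-dimensional Gaussian integral. The error is $O(T^{-1/2}(\log T)^C)$, uniformly in wealth and in states of norm at most $\log T$. The certainty equivalent is determined up to $O((\log T)^C)$. Hence two-fund separation holds in the long run, although the market is incomplete. Neither convergence of the risk aversion nor growth of the riskless asset is required. If the risk aversion has limits at both ends of the real line and the interest rate is zero, the scalar converges to an explicit mean of the two limiting risk tolerances, which depends neither on the market nor on the initial wealth.

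## 1 Introduction

In the one-period model of Markowitz (1952) with normal returns and a riskless asset, every risk averse investor holds the tangency portfolio. The utility function only determines how much of it is held. This separation is in general lost when there are several periods and the returns are predictable. The investor then hedges changes of the investment opportunities, and the composition of the hedge depends on preferences. Exact separation requires restrictive conditions on the utility or on the market (see Cass and Stiglitz (1970), Schachermayer et al. (2009)).

For this reason the problem has mostly been treated for one utility function at a time. Under a vector autoregressive (VAR) model, Campbell et al. (2003) give an approximate solution for homothetic preferences, and Bodnar, Parolya and Schmid (2012) derive closed-form weights for the exponential utility. Dolinsky and Zuk (2023, 2026) solve the exponential problem in general Gaussian markets. All these solutions use the fact that wealth factors out of the value function. For other utilities it does not, and the question arises what the exponential solution tells other investors.

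Questions of this kind are the subject of turnpike theorems. They were proved for independent returns by Mossin (1968), Huberman and Ross (1983) and Cox and Huang (1992), for complete markets by Dybvig et al. (1999), and for incomplete factor models by Guasoni et al. (2014) and Robertson and Xing (2017). Typically the utility is assumed to behave like a power function at large wealth, and the growth of the riskless asset makes this region decisive. Convergence rates were obtained in complete markets by Bian and Zheng (2015) and Yamamichi (2025). The latter points out the obstacle in incomplete markets, namely that the dual optimizer depends on preferences. On the real line, Xing (2017) proves stability at a fixed horizon when the utility functions themselves converge to the exponential one.

In the present paper the utility is fixed and may be far from exponential. We only require that $U\in C^2(\mathbb R)$, $U'>0$, and

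$$0<a\le -\frac{U''(x)}{U'(x)}\le b<\infty\qquad\text{for all }x\in\mathbb R.\tag{1}$$

We show that in a stable Gaussian VAR market with constant covariance matrix all these investors asymptotically hold the same fund, namely that of the exponential investor. The amount held is the risk tolerance which the investor would have in a Black–Scholes market with a certain Sharpe ratio $\sigma$. The dynamic program thus splits, up to an error of order $T^{-1/2}(\log T)^C$, into a Riccati equation which does not involve $U$ and a one-dimensional integral which involves the market only through $\sigma$.

To our knowledge this type of turnpike is new. It is produced by averaging over a range of wealth of width $\sqrt T$. Consequently, the risk aversion need not converge, and at a zero interest rate the attitude towards large losses remains visible at every horizon.

Section 2 contains the model and the main result, Theorem 1. Corollary 1 treats the case without non-traded predictors, and Corollary 2 gives the limit of the optimal position. Examples are presented in Section 3, and Section 4 summarizes the paper.

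## 2 Multi-Period Portfolio Problem for a Utility with Bounded Risk Aversion

Let $X_t$ be the vector of excess returns of $k$ risky assets and let $Z_t$ be a vector of $p\ge0$ predictors. We put $d=k+p$, $Y_t=(X_t^\top,Z_t^\top)^\top$, $L=[I_k\ \ 0]$ and $J=[0\ \ I_p]^\top$, so that $X_t=LY_t$. It is assumed that

$$Y_t=\nu+\Phi Y_{t-1}+\varepsilon_t,\qquad \varepsilon_t\ \text{i.i.d. }\mathcal N(0,\Sigma).\tag{2}$$

Throughout, $\Sigma$ is positive definite, $\Phi$ is stable (its spectral radius is less than one), and $L\nu$ and $L\Phi$ are not both zero. The last condition only excludes the case in which no risk averse investor trades. The transition density of (2) from $y$ to $v$ is denoted by $f(y,v)$.

Let $R_{f,t}>0$ be the deterministic gross riskless return. With portfolio weights $\mathbf w_{t-1}$, wealth evolves as $W_t=W_{t-1}(R_{f,t}+\mathbf w_{t-1}^\top X_t)$. The forward wealth $x_t=W_t\prod_{i=t+1}^TR_{f,i}$ satisfies

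$$x_t=x_{t-1}+\theta^\top X_t,\qquad \theta=W_{t-1}\Big(\prod_{i=t+1}^TR_{f,i}\Big)\mathbf w_{t-1}.$$

We use the position $\theta\in\mathbb R^k$ as the control. The investor maximizes the expected value of $U(x_T)$ over all predictable positions.

By (1), $U$ is bounded above. We normalize $U(\infty)=0$, which gives $a\le U'/|U|\le b$. The value function with $n$ periods to go solves the Bellman equation

$$u_0(x,y)=U(x),\qquad u_{n+1}(x,y)=\max_{\theta}\int u_n(x+\theta^\top Lv,v)f(y,v)\,dv.\tag{3}$$

The maximizer, which is shown below to exist and to be unique, is denoted by $\theta_{n+1}(x,y)$.

We first record the stationary solution for the exponential utility. It is a standard linear-exponential-quadratic computation (cf. Whittle (1981)). Write $\|v\|_\Sigma^2=v^\top\Sigma^{-1}v$. Let $\bar y$ minimize $\|\nu-(I-\Phi)v\|_\Sigma$ subject to $Lv=0$, and put $\mu=\nu-(I-\Phi)\bar y$.

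**Proposition 1.** *The equations*

$$A=J\big[J^\top(\Sigma^{-1}+B)J\big]^{-1}J^\top\Sigma^{-1}\Phi,\qquad B=\Phi^\top\Sigma^{-1}(\Phi-A),$$

*where $A=0$ if $p=0$, have exactly one solution with $B$ positive semidefinite, and $A$ is stable. Define*

$$\begin{aligned}
&\Gamma=(\Sigma^{-1}+B)^{-1},\qquad \Gamma_X=L\Gamma L^\top,\qquad \Omega=\textstyle\sum_{j\ge0}A^j\Gamma (A^j)^\top,\\
&\pi(y)=\pi_0+\Pi(y-\bar y),\qquad \pi_0=L(I-\Phi)^\top\Sigma^{-1}\mu,\qquad \Pi=L(\Sigma^{-1}\Phi-\Gamma^{-1}A),\\
&V(y)=\tfrac12(y-\bar y)^\top B(y-\bar y)+\mu^\top\Sigma^{-1}\Phi(y-\bar y),\\
&h=\tfrac12\|\mu\|_\Sigma^2+\tfrac12\log\det(I+\Sigma B),\qquad \sigma^2=\pi_0^\top\Gamma_X\pi_0+\operatorname{tr}(\Pi^\top\Gamma_X\Pi\,\Omega).
\end{aligned}$$

*Let $q(y,\cdot)$ be the density of $\mathcal N(\bar y+A(y-\bar y),\Gamma)$. Then $\sigma>0$, $\int Lv\,q(y,v)\,dv=0$, and*

$$f(y,v)\,e^{-\pi(y)^\top Lv-V(v)}=q(y,v)\,e^{-V(y)-h}.\tag{4}$$

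*Proof.* The two equations state that $y^\top By=\min_{Lv=0}\{\|v-\Phi y\|_\Sigma^2+v^\top Bv\}$, with minimizer $v=Ay$. Consider the minimization of $\sum_{t\ge1}\|y_t-\Phi y_{t-1}\|_\Sigma^2$ subject to $y_0=y$ and $Ly_t=0$ for $t\ge1$. In terms of the innovations this is a projection onto a nonempty closed affine subspace of $\ell^2$. Its value is a nonnegative quadratic form which solves the equation.

Since $\Phi$ is stable, every sequence of finite cost tends to zero. Iterating the equation for any positive semidefinite solution $B$ shows that $(A^ty)$ has finite cost, so that $A$ is stable. It also shows that $y^\top By$ equals the minimal cost, which gives uniqueness.

With $y_c=y-\bar y$ and $v_c=v-\bar y$, the function $\frac12\|v-\nu-\Phi y\|_\Sigma^2+V(v)$ equals

$$\tfrac12\|\mu\|_\Sigma^2+\mu^\top\Sigma^{-1}\Phi y_c+\tfrac12\|v_c-\Phi y_c\|_\Sigma^2+\tfrac12v_c^\top Bv_c-\mu^\top\Sigma^{-1}(I-\Phi)v_c .$$

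The last term vanishes on $\{Lv=0\}$ by the choice of $\bar y$. The minimum over this subspace is therefore $\frac12\|\mu\|_\Sigma^2+V(y)$. It is attained at $v_c=Ay_c$, where the gradient is $-L^\top\pi(y)$. Completing the square gives (4).

If $\sigma=0$, then $\pi\equiv0$, and (4) yields $E[e^{-V(Y_n)}\mid Y_0=y]=e^{-V(y)-hn}$ under (2). The left side has a finite positive limit which does not depend on $y$. Hence $h=0$, $V$ is constant and $f=q$. This implies $L\nu=0$ and $L\Phi=0$, which was excluded. ∎

Thus $\pi$ is the stationary portfolio of an exponential investor with unit risk aversion, and $q$ is the stationary version of the minimal entropy martingale measure (Frittelli (2000)).

For $p>0$, the portfolio $\pi$ differs in general from the expression in Theorem 1 of the preprint of Bodnar, Parolya and Schmid (2012), whose proof imposes $k+p$ equations on $k$ weights. For instance, if $\Phi=0$ and the interest rate is zero, the returns are independent and the optimal portfolio is $\pi=(L\Sigma L^\top)^{-1}L\nu$, whereas that expression gives $L\Sigma^{-1}\nu$.

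Preferences enter through the function $g(z)=(U')^{-1}(e^{-z})$, for which $1/b\le g'\le1/a$. With a standard normal variable $\xi$ we put

$$g_T(z)=E\,g(z+\sigma\sqrt T\,\xi),\qquad z_T(x)=g_T^{-1}(x),\qquad \tau_T(x)=g_T'(z_T(x))\in[1/b,1/a].$$

By the martingale method of Cox and Huang (1989), $\tau_T(x)$ is the risk tolerance of the value function of $U$ in a Black–Scholes market with Sharpe ratio $\sigma$, zero interest rate and horizon $T$.

**Theorem 1.** *Let $U$ satisfy (1) and let $Y_t$ follow (2), where $\Sigma$ is positive definite, $\Phi$ is stable and $(L\nu,L\Phi)\ne0$. There are constants $C$ and $T_0$, depending only on the market parameters and on $a$ and $b$, such that for all $T\ge T_0$, all $x\in\mathbb R$ and all $y$ with Euclidean norm $\|y\|\le\log T$,*

$$\big\|\theta_T(x,y)-\tau_T(x)\,\pi(y)\big\|\le\frac{(\log T)^C}{\sqrt T}.\tag{5}$$

*Under the same conditions the certainty equivalent satisfies*

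$$\big|U^{-1}(u_T(x,y))-g\big(hT+z_T(x)\big)\big|\le(\log T)^C.\tag{6}$$

*Proof.* Step 1 turns (3) into a maximization over martingale densities. Choosing the density $q$ gives a linear recursion, which is studied in Step 2. Steps 3 and 4 show that the gain from maximizing is quadratic in the distance of the continuation value from a linear function. The true continuation value is not known in advance to be nearly linear, so Step 5 constructs a nearly linear function which tracks it. Step 6 recovers the portfolio.

The letters $c,C$ denote positive constants which depend only on the market and on $a,b$, and which may change from line to line. The horizon $T$ is large, $R=\log T$, and $K$ stands for a quantity of the form $R^C$. A term is called *negligible* if it is $O(e^{-cR^2})$. It remains so after multiplication by a fixed power of $T$.

We use an inner-product norm $|\cdot|\le\|\cdot\|$ on $\mathbb R^d$ with $|Ay|\le\alpha_0|y|$ for some $\alpha_0<1$, and we put $D=\{|y|\le R\}$. For functions on $\mathbb R\times\mathbb R^d$, $\partial$ is the derivative in the first argument.

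Let $E_y$ refer to the Markov chain with transition density $q$ started at $y$. Under this law $G_n=\sum_{t=1}^n\pi(Y_{t-1})^\top LY_t$ is a martingale with $E_yG_n^2\le Cn(1+|y|^2)$. We define

$$\mathcal Q\Psi(z,y)=\int\Psi(z+\pi(y)^\top Lv,v)\,q(y,v)\,dv,\qquad\text{so that}\qquad \mathcal Q^n\Psi(z,y)=E_y\Psi(z+G_n,Y_n).$$

**Step 1: The dual recursion.** This step is a one-period form of the usual duality (cf. Schachermayer (2001), Rásonyi and Stettner (2005)). We claim that $u_n$ is continuous, that it is strictly concave and differentiable in $x$, and that

$$U\le u_n<0,\qquad a\le\partial u_n/|u_n|\le b.$$

Assume this for $n$. Since $|u_n(x,v)|\le|U(0)|e^{b|x|}$, the integral in (3) is finite and continuous, and it can be differentiated in $(x,\theta)$ under the integral sign. It is strictly concave in $(x,\theta)$, and by Fatou's lemma it tends to $-\infty$ as $\|\theta\|\to\infty$. So the maximizer is unique and continuous. The envelope theorem gives $\partial u_{n+1}(x,y)=\int\partial u_n(x+\theta_{n+1}^\top Lv,v)f(y,v)\,dv$, and the claim follows for $n+1$.

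Put $\psi(z)=\min_x\{x-e^zU(x)\}$ and

$$\phi_n(z,y)=\min_x\big\{x-e^{z+V(y)+hn}u_n(x,y)\big\}.$$

Then $\phi_0(z,y)=\psi(z+V(y))$. The minimizer $\chi_n(z,y)$ solves $e^{z+V(y)+hn}\partial u_n=1$ and is an increasing bijection of $\mathbb R$ as a function of $z$. Moreover,

$$\partial\phi_n=e^{z+V(y)+hn}|u_n(\chi_n,y)|\in[1/b,1/a],\qquad \chi_n=\phi_n-\partial\phi_n,\qquad g=\psi-\psi'.\tag{7}$$

Fix $(z,y)$ and let $x=\chi_{n+1}(z,y)$ and $\theta=\theta_{n+1}(x,y)$. For a positive probability density $\tilde q$ with $\int Lv\,\tilde q(v)\,dv=0$, put

$$\tilde z(v)=z+\pi(y)^\top Lv-\log\frac{\tilde q(v)}{q(y,v)}.$$

By (4), $e^{\tilde z+V(v)+hn}\tilde q=e^{z+V(y)+h(n+1)}f$. We bound $\phi_n(\tilde z,v)$ by inserting the point $x+\theta^\top Lv$ into its definition, and obtain

$$\int\phi_n(\tilde z,v)\,\tilde q\,dv\le\phi_{n+1}(z,y).\qquad\text{In particular,}\quad\mathcal Q\phi_n\le\phi_{n+1}.\tag{8}$$

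The density $q^*(v)=f(y,v)\,\partial u_n(x+\theta^\top Lv,v)/\partial u_{n+1}(x,y)$ is admissible by the first-order condition in (3). For the corresponding $z^*$, the inserted point is the minimizer. Hence

$$\phi_{n+1}(z,y)=\int\phi_n(z^*,v)\,q^*\,dv,\qquad \chi_n(z^*(v),v)=x+\theta^\top Lv.\tag{9}$$

The density $q^*$ has Gaussian tails, so that $|v|^2$ and $z^*$ are $q^*$-integrable.

Let $\mathcal C$ be the class of functions $\Psi$ for which $\partial\Psi$ takes values in $[1/b,1/a]$ and is $(1/a)$-Lipschitz in $z$. We check that $\phi_n\in\mathcal C$. The function $\phi_n-z^2/(2a)$ is concave because $\chi_n$ is increasing. The function $\phi_0+z^2/(2a)$ is convex because $\psi''=\psi'-g'\ge-1/a$. This convexity passes from $n$ to $n+1$, since $\phi_{n+1}(z+s,y)\ge\int\phi_n(z^*+s,v)q^*dv$ by (8), with equality at $s=0$.

**Step 2: The linear recursion.** For every bounded Borel function $\delta$,

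$$\|\partial^j\mathcal Q^n\delta\|_\infty\le Cn^{-j/2}\|\delta\|_\infty,\qquad j=1,2,\quad n\ge6.\tag{10}$$

To see this, condition on $Y_n$ and on the states at even times. The remaining states are then independent and normal with covariance matrix $\Gamma_1=(\Gamma^{-1}+A^\top\Gamma^{-1}A)^{-1}$, and $G_n$ is affine in them. So $G_n$ is conditionally normal with variance

$$s^2=\sum_{t<n,\ t\text{ odd}}e_t^\top\Gamma_1e_t,\qquad e_t=L^\top\pi(Y_{t-1})+\Pi^\top LY_{t+1}.$$

If $\Pi\ne0$, some coordinate of $e_t$ is normal with a fixed positive variance given $Y_0,\dots,Y_t$. If $\Pi=0$, then $e_t=L^\top\pi_0\neq0$. In both cases successive conditioning gives $E_ye^{-\lambda s^2}\le(1+c\lambda)^{-\lfloor n/2\rfloor/2}$ for $\lambda\ge0$. Integration over $\lambda$ yields $E_ys^{-2}\le C/n$. Now (10) follows by differentiating the normal density.

We measure the distance from a linear function of $z$ by the seminorm

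$$[\Psi]=\sup_{z\in\mathbb R,\ |s|\le R^3,\ y\in D}\Big\{|\Psi(z+s,y)-\Psi(z,0)-s\,\partial\Psi(z,0)|+|\partial\Psi(z+s,y)-\partial\Psi(z,0)|\Big\}.$$

Let $\psi_N(z)=E\psi(z+\sigma\sqrt N\xi)$, so that $\|\psi_N''\|_\infty\le C/\sqrt N$. We claim that for $0\le n\le T$, $1\le N\le T$, and $\delta$ continuously differentiable in $z$,

$$[\mathcal Q^n\delta]\le K\,\frac{\|\delta\|_\infty+\|\partial\delta\|_\infty}{n+1},\qquad[\mathcal Q^n\psi_N]\le\frac{K}{\sqrt{N+n}}.\tag{11}$$

Put $l=\lceil R^2\rceil$. For $n<4l$ the first bound is immediate, and the second follows from Taylor's formula and $E_yG_n=0$.

Let $n\ge4l$. Take $\Psi=\mathcal Q^{n-2l}\delta$, normalized by $\|\delta\|_\infty+\|\partial\delta\|_\infty=1$, or $\Psi=\mathcal Q^{n-2l}\psi_N$. By (10), applied to $\delta$ or to $\psi_N'$, the number $\epsilon=\|\partial^2\Psi\|_\infty$ is at most $C/n$ or $C/\sqrt{N+n}$, respectively. In both cases $|\partial\Psi|\le C$ and $|\Psi(z,y)-\Psi(z,0)|\le CT(1+|y|)$. For $y\in D$ and $|s|\le R^3$, Taylor's formula gives

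$$\begin{aligned}
\mathcal Q^{2l}\Psi(z+s,y)&=E_y\Psi(z,Y_{2l})+s\,E_y\partial\Psi(z,Y_{2l})+E_y[G_{2l}\,\partial\Psi(z,Y_{2l})]+O(K\epsilon),\\
\partial\mathcal Q^{2l}\Psi(z+s,y)&=E_y\partial\Psi(z,Y_{2l})+O(K\epsilon).
\end{aligned}$$

It suffices to show that the three expectations change negligibly when $y$ is replaced by $0$. The laws of $Y_j$ under $E_y$ and $E_0$ are normal. They have a common covariance matrix between $\Gamma$ and $\Omega$, and their means differ by $A^jy$. Hence

$$|E_yF(Y_j)-E_0F(Y_j)|\le C\alpha_0^j(1+|y|)^3\qquad\text{whenever }|F(v)|\le1+|v|^2,\ j\ge1.$$

This settles the first two expectations. By the Markov property at time $l$, it also settles the contribution of $G_{2l}-G_l$ to the third. The contribution of $G_l$ equals $E_y[G_l(F(Y_l)-F(0))]$ with $F(v)=E_v\partial\Psi(z,Y_l)$, and it is negligible by the same inequality. This proves (11).

Finally, under $E_0$ the Wasserstein and total variation distances satisfy

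$$d_W(G_n,\sigma\sqrt n\,\xi)\le C,\qquad d_{TV}(G_n,\sigma\sqrt n\,\xi)\le C/\sqrt n.\tag{12}$$

Indeed, in terms of the vector $\boldsymbol\xi$ of standardized innovations, $G_n=\mathbf c^\top\boldsymbol\xi+\frac12(\boldsymbol\xi^\top M\boldsymbol\xi-\operatorname{tr}M)$. The symmetric matrix $M$ has operator norm at most $C$ because $A$ is stable. The variance is $s_n^2=\|\mathbf c\|^2+\frac12\operatorname{tr}M^2=\sigma^2n+O(1)$.

Put $H=(\mathbf c+M\boldsymbol\xi)^\top(\mathbf c+\frac12M\boldsymbol\xi)$. By Nourdin and Peccati (2012, Theorem 5.1.3), the two distances between $G_n$ and $s_n\xi$ are at most $s_n^{-1}E|H-s_n^2|$ and $2s_n^{-2}E|H-s_n^2|$, respectively. Here $EH=s_n^2$ and $\operatorname{Var}H=\frac94\|M\mathbf c\|^2+\frac12\operatorname{tr}M^4\le Cs_n^2$. Replacing $s_n^2$ by $\sigma^2n$ causes errors of smaller order, and (12) follows.

**Step 3: Reducing the position in large states.** The position $\pi(y)$ is unbounded, and the errors it causes need not have exponential moments. We therefore switch it off gradually outside $D$. We construct Borel functions $\lambda:\mathbb R^d\to[0,1]$ and $\omega:\mathbb R^d\to[0,\infty)$ with

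$$\lambda=1,\ \omega=0\ \text{ on }D,\qquad\lambda(y)=0\ \text{ for }|y|\ge CR,\qquad\omega(y)\le C|y|^2,\qquad V-\omega\le CR^2,\tag{13}$$

such that $\hat q(y,v)=q(y,v)\exp\{(1-\lambda(y))\pi(y)^\top Lv+\omega(v)-\omega(y)\}$ satisfies

$$\hat q(y,v)\le e^{-c(|y|^2+|v|^2)}\qquad\text{for }(y,v)\notin D\times D.\tag{14}$$

Note that then $\hat q=q$ on $D\times D$, and $q\le\hat q$ whenever $y\in D$.

Let $m=\max(|y|,|v|)>R$. Let $|\cdot|_*$ be an inner-product norm in which $\Phi$ is a strict contraction, and put $\omega_1(y)=\eta_2|y|^2\mathbf 1_{\{y\notin D\}}$. For all sufficiently small $\eta_1,\eta_2>0$ there are $c_1=c_1(\eta_1)>0$ and $c_2=c_2(\eta_2)>0$ such that, for large $R$,

$$\log f+\eta_1(|v|_*^2-|y|_*^2)+h\le-c_1m^2,\qquad\log q+\omega_1(v)-\omega_1(y)\le-c_2m^2.\tag{15}$$

For the second inequality fix $\alpha_1\in(\alpha_0,1)$. If $|v|\le\alpha_1|y|$, then $\omega_1(v)-\omega_1(y)\le-\eta_2(1-\alpha_1^2)m^2$ and $\log q\le C$. Otherwise $|v-Ay|\ge(\alpha_1-\alpha_0)m$, so that $\log q\le C-cm^2$, while $\omega_1(v)\le\eta_2m^2$. The first inequality is obtained in the same way with $|\cdot|_*$.

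We also have $\log f\le-c_0|v|^2+C(1+|y|^2)$ for some $c_0>0$. Fix $\eta_1$ and then $\eta_2$ so small that, in addition, $\eta_1|v|_*^2+\eta_2|v|^2\le c_0|v|^2/2$ and $\eta_2\le c_1/2$.

Choose $C_0\ge0$ such that $S=V+\eta_1|\cdot|_*^2+C_0$ lies between two positive multiples of $1+|\cdot|^2$. Let $s_0=\max_DS$, which is of order $R^2$. For a constant $\eta_3>0$, to be fixed below, define

$$\rho(s)=\min\{1,\eta_3\log^+(s/s_0)\},\qquad\lambda=1-\rho(S),\qquad\omega=\omega_1+\int_0^S\rho(s)\,ds.$$

Then (13) holds. Its last part follows from $V-\omega\le\int_0^S(1-\rho)\le s_0e^{1/\eta_3}$.

Suppose first that $|v|>\Lambda\max(|y|,R)$. By (4),

$$\begin{aligned}\log\hat q&=\log f-\lambda(y)\pi(y)^\top Lv+(\omega-V)(v)+(V-\omega)(y)+h\\&\le-\tfrac12c_0|v|^2+C(1+|y|)|v|+C(1+|y|^2),\end{aligned}$$

where $C$ does not depend on $\eta_3$. For a sufficiently large constant $\Lambda$, which we now fix, this is at most $-c_0|v|^2/4$.

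If $|v|\le\Lambda\max(|y|,R)$, we use (4) in the form

$$\begin{aligned}\log\hat q={}&\lambda(y)\log q+(1-\lambda(y))\big\{\log f+\eta_1(|v|_*^2-|y|_*^2)+h\big\}+\omega_1(v)-\omega_1(y)\\&+\int_{S(y)}^{S(v)}\big(\rho(s)-\rho(S(y))\big)ds.\end{aligned}$$

By (15), the first line is at most $-\min(c_2,c_1/2)\,m^2$. If $S(v)\le S(y)$, the integral is at most $\eta_3\int_0^{S(y)}\log(S(y)/s)\,ds=\eta_3S(y)$. Otherwise it is at most $\eta_3S(v)\log(C\Lambda^2)$, because $S(v)\le C\Lambda^2\max(S(y),s_0)$. Choosing $\eta_3$ small proves (14).

**Step 4: The gain from maximizing is quadratic.** Put $\hat\Psi(z,y)=\Psi(z,y)$ for $y\in D$, and $\hat\Psi(z,y)=\Psi(z+\omega(y),0)$ for $y\notin D$. Suppose that $\Psi$ is Borel, continuously differentiable in $z$, and satisfies

$$\frac1{2b}\le\partial\Psi\le\frac1a,\qquad|\Psi(z,y)-\Psi(z,0)|\le T^2(1+|y|^2),\qquad\epsilon:=[\Psi]\le\frac1{8b}.$$

We claim that for every $(z,y)$ and every corresponding pair $(q^*,z^*)$ of Step 1,

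$$\int\hat\Psi(z^*,v)\,q^*\,dv\le\widehat{\mathcal Q\Psi}(z,y)+C\epsilon^2+T^{-2}-\frac1{4b}\mathbf 1_{\{y\notin D\}}.\tag{16}$$

Let

$$\hat z=z+\omega(y),\qquad\tau=\partial\Psi(\hat z,0),\qquad\Delta=\lambda(y)\pi(y)^\top Lv,\qquad\ell^*=\log(q^*/\hat q).$$

Then $|\Delta|\le CR|v|$ and $z^*+\omega(v)=\hat z+\Delta-\ell^*$. Put $v^\circ=v\mathbf 1_{\{v\in D\}}$ and

$$r(s,v)=\Psi(\hat z+s,v)-\Psi(\hat z,0)-\tau s,\qquad H_v(\ell)=\tau(1-\ell)+r(\Delta-\ell,v^\circ).$$

Since $\int\Delta\,q^*dv=0$, we have

$$\int\hat\Psi(z^*,v)\,q^*dv=\Psi(\hat z,0)-\tau+\int e^{\ell^*}H_v(\ell^*)\,\hat q\,dv\le\Psi(\hat z,0)-\tau+\int I(v)\,\hat q\,dv,\tag{17}$$

where $I(v)=\max_\ell e^\ell H_v(\ell)$. The slope of $H_v$ lies in $[-1/a,-1/(2b)]$, so the maximum is attained. At a maximizer $H_v=-H_v'$, and therefore $|\ell|\le C(1+|H_v(0)|)$ there.

If $|\Delta|\le R^3/2$, then $|H_v(0)-\tau|\le\epsilon$, and a maximizer satisfies $|\ell|\le C$. In this range

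$$e^\ell H_v(\ell)-H_v(0)\le\tau\big(e^\ell(1-\ell)-1\big)+C\epsilon|\ell|\le-c\ell^2+C\epsilon|\ell|\le C\epsilon^2 .$$

Thus $I(v)\le\tau+r(\Delta,v^\circ)+C\epsilon^2\le C$. This case includes all $(y,v)\in D\times D$.

If $|\Delta|>R^3/2$, then $|v|\ge cR^2$ and $I(v)\le e^{C|\Delta|}\le e^{C|v|^2/R}$. By (14), the integral of $I\hat q$ over $\{v:(y,v)\notin D\times D\}$ is therefore negligible.

For $y\in D$, the growth condition and (14) give

$$\mathcal Q\Psi(z,y)=\Psi(z,0)+\int_Dr(\Delta,v)\,q\,dv+\text{a negligible term}.\tag{18}$$

Together with (17) this proves (16) on $D$. For $y\notin D$, the right side of (17) is $\Psi(\hat z,0)-\tau$ up to a negligible term. By (18), $\mathcal Q\Psi(\hat z,0)\ge\Psi(\hat z,0)-\epsilon$ up to a negligible term. Since $\tau-\epsilon\ge3/(8b)$, (16) follows in this case as well.

**Step 5: Tracking the dual value function.** Let $N=\lceil R^{C_1}\rceil$, where $C_1>3$ is fixed below, and put

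$$\gamma=\frac2N,\qquad\beta_n=\frac{N^{5/3}}{N+n}.$$

We follow the linear recursion and, in each period, move a fraction $\gamma$ of the way towards the true value:

$$\Theta_0(z,y)=\psi_N(z),\qquad\delta_{n+1}=\mathbf 1_{\{y\in D\}}(\phi_{n+1}-\mathcal Q\Theta_n),\qquad\Theta_{n+1}=\mathcal Q\Theta_n+\gamma\,\delta_{n+1}.$$

For each $y$, the function $\Theta_{n+1}(\cdot,y)$ is a convex combination of $\mathcal Q\Theta_n(\cdot,y)$ and $\phi_{n+1}(\cdot,y)$. Hence $\Theta_n\in\mathcal C$, and $\partial\delta_n$ is $(2/a)$-Lipschitz. Landau's inequality gives $\|\partial\delta_n\|_\infty\le C\|\delta_n\|_\infty^{1/2}$. Furthermore,

$$\Theta_n=\mathcal Q^n\psi_N+\gamma\sum_{j=0}^{n-1}\mathcal Q^j\delta_{n-j}.\tag{19}$$

With $\delta_0=0$, we prove by induction that for $0\le n\le T$,

$$\phi_n\le\hat\Theta_n+\beta_n\ \text{ everywhere},\qquad\phi_n\ge\Theta_n-\beta_n\ \text{ for }y\in D,\qquad\|\delta_n\|_\infty\le2\beta_n.\tag{20}$$

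For $n=0$ this follows from (13), from $|\psi-\psi_N|\le C\sqrt N$, and from $|V|\le CR^2$ on $D$, since $\beta_0=N^{2/3}\ge C(\sqrt N+R^2)$.

Assume (20) up to some $n<T$. By (19),

$$|\Theta_n-\mathcal Q^n\psi_N|\le CN^{2/3}R\le T,\tag{21}$$

so $\Theta_n$ satisfies the growth condition of Step 4. For $i\le n$,

$$\gamma\big(\|\delta_i\|_\infty+\|\partial\delta_i\|_\infty\big)\le C\gamma\sqrt{\beta_0\beta_i}\le CN^{1/6}(N+i)^{-1/2}.$$

Splitting the sum at $j=(N+n)/2$ shows that $\sum_{j<n}(j+1)^{-1}(N+n-j)^{-1/2}\le CR(N+n)^{-1/2}$. Hence (11) and (19) yield

$$[\Theta_n]\le K_1N^{1/6}(N+n)^{-1/2},\tag{22}$$

where $K_1$ is a power of $R$ whose exponent does not depend on $C_1$. We fix $C_1$ so large that $N^{1/3}\ge RK_1^2$. Then, for large $T$,

$$[\Theta_n]\le\frac1{8b},\qquad C[\Theta_n]^2+T^{-2}\le\frac{N^{2/3}}{N+n}=\frac\gamma2\beta_n.$$

From (9), (20) and (16) we get

$$\phi_{n+1}\le\widehat{\mathcal Q\Theta_n}+\Big(1+\frac\gamma2\Big)\beta_n-\frac1{4b}\mathbf 1_{\{y\notin D\}}.\tag{23}$$

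For the lower bound, (8) and (21) give $\phi_n-\Theta_n\ge\mathcal Q^n(\phi_0-\psi_N)-T\ge-CT(1+|y|^2)$ everywhere. Using this outside $D$ and (20) inside $D$, we obtain for $y\in D$

$$\phi_{n+1}-\mathcal Q\Theta_n\ge\mathcal Q(\phi_n-\Theta_n)\ge-\beta_n-T^{-2}.$$

Consequently $\|\delta_{n+1}\|_\infty\le(1+\gamma/2)\beta_n\le2\beta_{n+1}$. For $y\in D$,

$$|\phi_{n+1}-\Theta_{n+1}|=(1-\gamma)|\delta_{n+1}|\le(1-1/N)\beta_n\le\beta_{n+1}.$$

For $y\notin D$, (23) gives $\phi_{n+1}-\hat\Theta_{n+1}\le\beta_{n+1}+3\gamma\beta_0-1/(4b)$. This is at most $\beta_{n+1}$, because $\gamma\beta_0=2N^{-1/3}$. The induction is complete.

**Step 6: The optimal portfolio.** From now on $N$ is absorbed into $K$, and $\epsilon$ denotes a quantity of the form $K/\sqrt T$. Let $y\in D$, $x\in\mathbb R$ and $n=T-1$. Choose $z$ with $\chi_T(z,y)=x$, and put $\tau=\partial\Theta_n(z,0)$.

By (22), $[\Theta_n]\le\epsilon$. By (20) and Landau's inequality, $|\phi_n-\Theta_n|\le\epsilon^2$ and $|\partial\phi_n-\partial\Theta_n|\le\epsilon$ on $\mathbb R\times D$. Thus (7) gives

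$$\chi_n(z+s,v)=\Theta_n(z,0)-\tau+\tau s+O(\epsilon),\qquad v\in D,\ |s|\le R^3.\tag{24}$$

Next we show that $q^*$ is close to $q$. The function $\Theta_n(z,y)-z/(2b)$ also satisfies the assumptions of Step 4. Applying (16) to it yields

$$\int\hat\Theta_n(z^*,v)\,q^*dv+\frac1{2b}\int q^*\log\frac{q^*}{\hat q}\,dv\le\mathcal Q\Theta_n(z,y)+O(\epsilon^2).$$

By (9) and (20), the first integral is at least $\phi_T(z,y)-\beta_n\ge\mathcal Q\Theta_n(z,y)-3\beta_n$. The second integral is therefore at most $O(\epsilon^2)$. The $L^1$ distance between $\hat q(y,\cdot)$ and $q(y,\cdot)$ is negligible. Pinsker's inequality, applied after normalizing $\hat q$, gives $\int|q^*-q|\,dv=O(\epsilon)$.

By Markov's inequality, there is a subset of $D$ with $q$-probability at least $1/2$ on which $\log(q^*/q)=O(\epsilon)$. On this set $z^*=z+\pi(y)^\top Lv+O(\epsilon)$, and (9) and (24) give

$$\big(\theta_T(x,y)-\tau\pi(y)\big)^\top Lv=\Theta_n(z,0)-\tau-x+O(\epsilon).$$

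Under $q$, the vector $Lv$ is normal with the positive definite covariance matrix $\Gamma_X$. A normal variable which lies in an interval of length $O(\epsilon)$ with probability at least $1/2$ has standard deviation $O(\epsilon)$. Hence

$$\theta_T(x,y)=\tau\,\pi(y)+O(\epsilon).\tag{25}$$

It remains to identify $z$ and $\tau$. By (20), (18), (21) and (12),

$$\phi_T(z,y)=\Theta_n(z,0)+O(1)=\psi_{N+n}(z)+O(K)=g_T(z)+O(K),$$

where the last equality uses that $\psi-g$ is bounded. With (7) we get $x=g_T(z)+O(K)$, and therefore $z=z_T(x)+O(K)$.

By (19) and (10),

$$|\tau-E_0\psi_N'(z+G_n)|\le C\sum_{j<6}\sqrt{\beta_{n-j}}+C\sum_{6\le j<n}\frac{\beta_{n-j}}{\sqrt j}=O(\epsilon).$$

The total variation bound in (12) now gives $\tau=\psi_{N+n}'(z)+O(\epsilon)=\psi_T'(z)+O(\epsilon)$. Since $\psi-g$ and $g'$ are bounded, both $\psi_T'-g_T'$ and $g_T''$ are $O(T^{-1/2})$. Thus $\tau=\tau_T(x)+O(\epsilon)$, and (25) proves (5).

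Finally, let $x^*=U^{-1}(u_T(x,y))$. By $a\le U'/|U|\le b$ and (7),

$$-\log U'(x^*)=z+V(y)+hT+O(1)=hT+z_T(x)+O(K).$$

Applying the Lipschitz function $g$ proves (6). ∎

Theorem 1 is a two-fund separation result. Since $\tau_T\ge1/b$, the direction of the optimal position converges to that of $\pi(y)$ whenever $\pi(y)\ne0$. The convergence is uniform over all wealth levels and all utilities satisfying (1).

The theorem also applies along the investment path, because it is uniform in wealth. For a fixed $Y_0$, the numbers $\sup_tP(\|Y_t\|>\log n)$ are summable in $n$. So, with a probability which tends to one as $n_0\to\infty$, the bound (5) holds simultaneously at all dates with $n\ge n_0$ periods remaining, with $n$ in place of $T$.

If all state variables are traded, no Riccati equation has to be solved.

**Corollary 1.** *Let the assumptions of Theorem 1 hold with $p=0$. Then (5) and (6) hold with*

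$$\pi(y)=\Sigma^{-1}(\nu+\Phi y)-\Phi^\top\Sigma^{-1}\nu,\qquad h=\tfrac12\nu^\top\Sigma^{-1}\nu+\tfrac12\log\det(I+\Sigma\Phi^\top\Sigma^{-1}\Phi),$$

$$\sigma^2=\pi(0)^\top\Gamma\pi(0)+\operatorname{tr}(\Phi^\top\Sigma^{-1}\Gamma\Sigma^{-1}\Phi\Gamma),\qquad\Gamma=(\Sigma^{-1}+\Phi^\top\Sigma^{-1}\Phi)^{-1}.$$

*Proof.* In Proposition 1 we have $\bar y=0$, $\mu=\nu$, $A=0$ and $B=\Phi^\top\Sigma^{-1}\Phi$. ∎

This $\pi$ is the portfolio in Corollary 1 of Bodnar, Parolya and Schmid (2012) for a constant covariance matrix and a zero interest rate. Their formula therefore gives the long-horizon fund of every investor in the class (1).

In Corollary 2 the limit of the amount invested is determined.

**Corollary 2.** *Let the assumptions of Theorem 1 hold and let $y$ be fixed.*

*(a) Suppose that $-\log U'(x)/x\to\alpha_\pm$ as $x\to\pm\infty$, which holds in particular if $-U''/U'\to\alpha_\pm$. Let $\kappa$ be the unique solution of*

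$$\frac{E(\kappa+\xi)^+}{\alpha_+}=\frac{E(\kappa+\xi)^-}{\alpha_-},\qquad\text{and put}\qquad\tau^*=\frac{P(\xi\le\kappa)}{\alpha_+}+\frac{P(\xi>\kappa)}{\alpha_-}.$$

*Then, for every fixed $x$, $\theta_T(x,y)\to\tau^*\pi(y)$ and $z_T(x)/(\sigma\sqrt T)\to\kappa$ as $T\to\infty$.*

*(b) Suppose that $-U''(x)/U'(x)\to\alpha_+$ as $x\to+\infty$, and that the initial forward wealth $x^{(T)}$ satisfies $x^{(T)}/\sqrt T\to+\infty$. Then $\theta_T(x^{(T)},y)\to\pi(y)/\alpha_+$.*

*Proof.* (a) Put $s_T=\sigma\sqrt T$. The functions $g(s_Tt)/s_T$ are uniformly Lipschitz and converge to $g_\infty(t)=t^+/\alpha_+-t^-/\alpha_-$. Hence, locally uniformly in $t$,

$$\frac{g_T(s_Tt)}{s_T}\to Eg_\infty(t+\xi),\qquad g_T'(s_Tt)=\frac{E[\xi\,g(s_T(t+\xi))]}{s_T}\to Eg_\infty'(t+\xi).$$

The first limit is an increasing bijection of $\mathbb R$ with zero $\kappa$. So $z_T(x)/s_T\to\kappa$ and $\tau_T(x)\to\tau^*$. Now apply (5).

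(b) Since $|g_T-g|\le C\sqrt T$, we have $z_T(x^{(T)})/\sqrt T\to\infty$. Moreover, $g'(z)\to1/\alpha_+$ as $z\to\infty$. Dominated convergence gives $\tau_T(x^{(T)})\to1/\alpha_+$, and (5) applies. ∎

Part (b) covers a positive initial wealth and a constant positive interest rate. It has the form of a classical turnpike theorem, since only the risk aversion at large wealth matters. Part (a) covers a zero interest rate. Here both ends of the utility matter, and their weights depend only on the ratio $\alpha_-/\alpha_+$.

## 3 Examples

In this section we evaluate the formulas of Section 2. Consider a manager who maximizes the sum of the utilities of two exponential clients, $U(x)=-e^{-x}-e^{-\alpha x}$ with $\alpha>1$. Then $\alpha_+=1$ and $\alpha_-=\alpha$, and Corollary 2(a) gives the following rounded values.

| $\alpha$ | $\kappa$ | $\tau^*$ |
|---|---|---|
| 2 | −0.276 | 0.696 |
| 4 | −0.549 | 0.469 |
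| 9 | −0.862 | 0.284 |

For clients with power utilities and a growing riskless asset, Guasoni et al. (2014) show that a long-horizon manager acts on behalf of the least risk averse client. Corollary 2(b) leads to the same conclusion here if the interest rate and the initial wealth are positive. At a zero rate and $\alpha=4$, however, the manager's initial position converges to about 47% of that client's position. This figure is the same in every market covered by Theorem 1.

As a concrete market take one asset with $X_t=0.2X_{t-1}+\varepsilon_t$, unit innovation variance and a zero rate. Corollary 1 gives $\pi(y)=0.2y$, $h=\frac12\log1.04\approx0.0196$ and $\sigma=0.2/1.04\approx0.192$. For $\alpha=4$ the optimal position converges to approximately $0.094y$. The certainty equivalent is $hT+\kappa\sigma\sqrt T+o(\sqrt T)$, where $\kappa\sigma\approx-0.106$.

The risk aversion need not converge. If $-U''/U'=2+\sin x$, then $\alpha_\pm=2$, and for fixed $x$ the position converges to $\pi(y)/2$.

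The position need not converge either. Let $s_j\uparrow\infty$ with $s_{j+1}/s_j\to\infty$, and let $a<b$. Suppose that the risk aversion on $s_j+1\le|x|\le s_{j+1}$ equals $a$ for even $j$ and $b$ for odd $j$. Along the horizons $T=\lfloor s_js_{j+1}\rfloor$, the argument of Corollary 2(a) shows that $\tau_T(x)$ approaches $1/a$ and $1/b$ alternately. The amount invested then oscillates forever, while the composition of the portfolio converges wherever $\pi(y)\neq0$.

## 4 Summary

Exact solutions of the multi-period portfolio choice problem under return predictability are known only for special utility functions. We have shown that the exponential solution determines the long-horizon behavior of every investor whose absolute risk aversion lies between two positive constants, provided that trading is unconstrained and the market follows a stable Gaussian VAR(1) process with a constant positive definite covariance matrix. All these investors asymptotically hold the same fund. A one-dimensional Gaussian integral gives the amount held up to an error of order $T^{-1/2}(\log T)^C$, and the certainty equivalent up to a power of $\log T$.

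The constants in Theorem 1 have not been made explicit, and no lower bound for the error is claimed. Time-varying covariance matrices, non-Gaussian innovations and utilities with unbounded risk tolerance are not covered by the proof and remain to be studied.
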